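# A SHORT PROOF OF THE CONVERGENCE RATE FOR *M*-TYPE SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

> The rate of convergence found by Cox (1983) for robust smoothing splines is given a short, self-contained proof, for natural and periodic splines of every order. The regression function is assumed to lie in the Sobolev space over which the spline is fitted, and the errors to be i.i.d. The loss is convex, differentiable, and strongly convex on some interval charged by the errors, and the score is centered with finite variance. The knots must become uniform quickly enough, and the smoothing parameter must tend to zero slowly enough. These conditions are weaker than Cox's. The tools are integration by parts, Kolmogorov's maximal inequality, and monotonicity of the score. For smooth losses and the same knots, his approximation by a linear spline is also recovered.

*Key words and phrases.* Smoothing splines, robust regression, rates of convergence, discrepancy.

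**1. Introduction.** Suppose we observe

$$z_i=\theta(t_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where the knots $0\le t_1<\dots<t_n\le1$ are nonrandom and may depend on $n$, and the errors are independent copies of a random variable $\varepsilon$. Fix $m\ge1$. The unknown $\theta$ lies in a space $H$, which is either the Sobolev space $W_2^m[0,1]$ (the natural case) or its subspace defined by $f^{(p)}(0)=f^{(p)}(1)$ for $p<m$ (the periodic case). An *M*-type smoothing spline (Huber, 1979) is a minimizer $\hat\theta$ over $\xi\in H$ of

$$\frac1n\sum_{i=1}^n\rho(z_i-\xi(t_i))+\lambda\int_0^1\{\xi^{(m)}(t)\}^2\,dt. \tag{1.2}$$

Write $\psi=\rho'$ and $d_n^2(f,g)=n^{-1}\sum\{f(t_i)-g(t_i)\}^2$. Let $F_n$ be the empirical distribution function of the knots, and put $D_n=\int_0^1|F_n(t)-t|\,dt$.

The main theorem of Cox (1983) assumes that $\psi\in C^2$, that $\psi''$ is bounded and $\psi'>0$, that $E\psi(\varepsilon)=0$, and that $\psi(\varepsilon)$ and $\psi'(\varepsilon)$ have finite variance. It asserts that if $\lambda=\lambda_n$ satisfies

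$$\lambda\to0,\qquad D_n\lambda^{-5/4m}|\log\lambda|\to0, \tag{1.3}$$

then

$$d_n^2(\hat\theta,\theta)=O_p(\lambda)+O_p(n^{-1}\lambda^{-1/2m}). \tag{1.4}$$

This is his Theorem 5.1 for natural splines with $m=2$, and his Theorem 4.4 for periodic splines with $m\ge2$. The proof linearizes the estimate by means of Brouwer's theorem, expands the linear spline in a series built from a Green's function, and then estimates that function and its derivatives.

Cunningham, Eubank and Hsing (1991) added scale estimation to this theory, and Oh, Nychka and Lee (2007) developed the linearization further. Van de Geer (2002) treated Lipschitz losses by entropy methods. Closest to the present paper is Kalogridis (2020), who obtained (1.4) for all $m$ and a broad class of convex losses, without Green's functions, when $\sup|F_n(t)-t|=O(1/n)$. Kalogridis (2026) treats general reproducing kernel spaces with random design. The arguments for nonsmooth losses expand the objective function and must control a nonlinear random remainder uniformly over a ball of functions; the last paper does so by symmetrization and contraction. They cover $\rho(x)=|x|$, which we do not.

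Our proof of (1.4) has no expansion and no remainder. We test the variational equation against $u=\hat\theta-\theta$. Monotonicity of $\psi$ bounds one side from below by a multiple of $n^{-1}\sum w_iu(t_i)^2$, where the $w_i$ are independent indicators. One integration by parts compares this sum with $\int u^2$ for all $u$ at once, and handles the irregularity of the knots and the randomness of the weights together. The only maximum of random variables to be estimated is that of a random walk. What remains is a linear inequality for the norm of $u$. The complete argument is in Sections 2 to 4. It gives (1.4) for every $m$, in both cases, under weaker hypotheses than Cox's.

Several ingredients are borrowed. The $\lambda$-dependent norm, Lemma 2.2, the bound on the noise through reproducing kernels, and the constant weight case of Lemma 3.1 follow Eggermont and LaRiccia (2009). The integration by parts is Koksma's inequality, and a form of it appears in Cox's paper. Retaining only those errors at which $\psi$ is steep is a device of Yohai and Maronna (1979). The final absorption step resembles the self-concordance arguments of Bach (2010) and Marteau-Ferey et al. (2019). Our contribution is to apply the quadrature bound to the random weights, and to combine these ingredients so that neither linearization nor empirical process theory is needed.

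Sections 5 and 6 are supplements, not used in proving (1.4). The first recovers Cox's linearization for splines with smooth loss, under our condition on the knots. The second treats derivatives of order at most $m$.

**2. Definitions and basic facts.** Throughout, $n\ge m$, $0<\lambda\le1$, and $h=\lambda^{1/2m}$. For $u,v\in H$ put $u_i=u(t_i)$, $|u|_n=d_n(u,0)$, and

$$J(u,v)=\int_0^1u^{(m)}v^{(m)},\qquad J(u)=J(u,u),\qquad \langle u,v\rangle=\int_0^1uv+\lambda J(u,v).$$

This inner product makes $H$ a Hilbert space, whose norm is denoted by $\|\cdot\|$. The $L^2$ and supremum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letter $C$ denotes constants independent of $n$. Let $\Delta_n=\sup_{0\le t\le 1}|F_n(t)-t|$.

ASSUMPTION 1. As $n\to\infty$, we have $h\to0$, $\Delta_n/h\to0$ and $nh^2\to\infty$.

ASSUMPTION 2. The function $\rho$ is convex and differentiable, $E\psi(\varepsilon)=0$, and $\sigma^2=E\psi(\varepsilon)^2<\infty$. There are an open interval $I$ with $P(\varepsilon\in I)>0$ and a constant $c\in(0,1]$ such that $\psi(y)-\psi(x)\ge c(y-x)$ for all $x<y$ in $I$.

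PROPOSITION 2.1. *Under Assumption 2, (1.2) has a minimizer. Every minimizer satisfies*

$$\frac1n\sum_i\psi(z_i-\hat\theta(t_i))\,v_i=2\lambda J(\hat\theta,v)\qquad\text{for all } v\in H. \tag{2.1}$$

PROOF. If $\psi\ge0$ everywhere, then $\psi>0$ on $I$, contradicting $E\psi(\varepsilon)=0$. Likewise $\psi\le0$ is impossible. Hence $\rho(x)\to\infty$ as $|x|\to\infty$, so an upper bound on (1.2) bounds $J(\xi)$ and each $\xi(t_i)$. Since $n\ge m$, Taylor's formula then bounds $\|\xi\|$. A continuous convex functional on a Hilbert space with bounded sublevel sets attains its minimum. Differentiating in the direction $v$ gives (2.1). □

LEMMA 2.2. *There is a constant $\kappa$, depending only on $m$, such that for all $u\in W_2^m$,*

$$h^{2p}\|u^{(p)}\|_2^2\le\kappa\|u\|^2,\qquad 0\le p\le m, \tag{2.2}$$

$$\|u\|_\infty^2+\int_0^1|(u^2)'|\le\kappa h^{-1}\|u\|_2\|u\|\le\kappa h^{-1}\|u\|^2. \tag{2.3}$$

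PROOF. Write $u=P+R$, with $P$ the Taylor polynomial of degree $m-1$ at $0$. Then $\|R^{(p)}\|_2\le\|u^{(m)}\|_2$ for $p\le m$. Since $P$ lies in a fixed finite dimensional space, $\|P^{(p)}\|_2\le C\|P\|_2\le C(\|u\|_2+\|u^{(m)}\|_2)$. This proves (2.2) for $h=1$. Rescaled to an interval $T$ of length $\ell$, it reads

$$\ell^{2p}\int_T(u^{(p)})^2\le C\int_T\{u^2+\ell^{2m}(u^{(m)})^2\}.$$

Summing over a partition of $[0,1]$ into equal intervals of length $\ell\in[h/2,h]$ gives (2.2). For (2.3), use $\|u\|_\infty^2\le\|u\|_2^2+\int|(u^2)'|$ and $\int|(u^2)'|\le2\|u\|_2\|u'\|_2$, and apply (2.2) with $p=1$. □

By (2.3) and the Riesz theorem, there are $k_i\in H$ with

$$\langle k_i,u\rangle=u(t_i)\quad\text{for all }u\in H,\qquad \|k_i\|^2\le\kappa/h. \tag{2.4}$$

**3. An approximation lemma.** The next result supplies all the uniformity needed for (1.4).

LEMMA 3.1. *Let Assumption 1 hold, and let $w_1,\dots,w_n$ be independent with a fixed common law having mean $\mu$ and finite variance. Then there are random variables $\gamma_n=o_p(1)$ such that*

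$$\Big|\frac1n\sum_iw_iu_i^2-\mu\int_0^1u^2\Big|\le\gamma_n\|u\|^2\qquad\text{for all }u\in H.$$

*If the $w_i$ are constant, then $\gamma_n$ is nonrandom.*

PROOF. Put $G(t)=n^{-1}\sum_{t_i\le t}w_i-\mu t$. Kolmogorov's inequality states that partial sums $S_k$ of independent centered variables satisfy $P(\max_{k\le n}|S_k|\ge x)\le x^{-2}\operatorname{Var}S_n$. Therefore

$$\|G\|_\infty\le|\mu|\Delta_n+\max_{k\le n}\Big|\frac1n\sum_{i\le k}(w_i-\mu)\Big|=O(\Delta_n)+O_p(n^{-1/2})=o_p(h).$$

Integration by parts gives

$$\frac1n\sum_iw_iu_i^2-\mu\int_0^1u^2=G(1)u(1)^2-\int_0^1G\,(u^2)'.$$

By (2.3) we may take $\gamma_n=\kappa\|G\|_\infty/h$. □

In particular, the choice $w_i=1$ shows that

$$|u|_n^2=\|u\|_2^2+o(1)\|u\|^2,\qquad\text{uniformly in }u\in H. \tag{3.1}$$

**4. Natural and periodic spline smoothing.** We now prove the main result.

THEOREM 4.1. *Let $m\ge1$ and $\theta\in H$, and let Assumptions 1 and 2 hold. Then any minimizer $\hat\theta$ of (1.2) satisfies*

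$$d_n^2(\hat\theta,\theta)+\|\hat\theta-\theta\|^2=O_p\big(\lambda J(\theta)+n^{-1}\lambda^{-1/2m}\big).$$

PROOF. Put $u=\hat\theta-\theta$. Taking $v=u$ in (2.1) and rearranging gives

$$\frac1n\sum_i\{\psi(\varepsilon_i)-\psi(\varepsilon_i-u_i)\}u_i+2\lambda J(u)=\frac1n\sum_i\psi(\varepsilon_i)u_i-2\lambda J(\theta,u). \tag{4.1}$$

By (2.4) and the Schwarz inequality, the right side is at most $X\|u\|$, where

$$X=\Big\|\frac1n\sum_i\psi(\varepsilon_i)k_i\Big\|+2\{\lambda J(\theta)\}^{1/2}.$$

The $\psi(\varepsilon_i)$ are centered and uncorrelated, so

$$EX^2\le\frac{2\kappa\sigma^2}{nh}+8\lambda J(\theta)=o(h), \tag{4.2}$$

the last step by Assumption 1.

For the left side, choose a compact interval $I_0\subset I$ with $q=P(\varepsilon\in I_0)>0$, and $r>0$ with $I_0+[-r,r]\subset I$. Let $w_i$ be the indicator of $\{\varepsilon_i\in I_0\}$. Since $\psi$ is nondecreasing, for every real $x$,

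$$\{\psi(\varepsilon_i)-\psi(\varepsilon_i-x)\}x\ \ge\ c\,w_i|x|\min(|x|,r)\ \ge\ \frac{c\,w_ix^2}{1+|x|/r}.$$

By Lemma 3.1, the left side of (4.1) is thus at least

$$c\,\frac{n^{-1}\sum w_iu_i^2+\lambda J(u)}{1+\|u\|_\infty/r}\ \ge\ \frac{c(q-\gamma_n)\|u\|^2}{1+\|u\|_\infty/r}.$$

Comparing the two sides and bounding $\|u\|_\infty$ by (2.3), we obtain

$$c(q-\gamma_n)\|u\|\le X+r^{-1}(\kappa/h)^{1/2}X\,\|u\|.$$

Now $\gamma_n=o_p(1)$, and $h^{-1/2}X=o_p(1)$ by (4.2). Hence, on an event whose probability tends to one and which does not depend on the choice of minimizer, $\|u\|\le2X/(cq)$. The theorem follows from (4.2) and (3.1). □

COROLLARY 4.2. *Let $m\ge1$ and $\theta\in H$. Suppose $\psi'$ is continuous and positive, $E\psi(\varepsilon)=0$ and $E\psi(\varepsilon)^2<\infty$. If $\lambda\to0$ and $D_n\lambda^{-1/m}\to0$, and in particular if (1.3) holds, then (1.4) holds.*

PROOF. Assumption 2 holds for any bounded open $I$ with $P(\varepsilon\in I)>0$. Since $D_n/h^2\to0$, Assumption 1 follows from

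$$\Delta_n^2\le2D_n,\qquad D_n\ge\frac1{4(n+1)}.$$

For the first inequality, suppose $F_n(t)-t=d>0$. Then $[t,t+d]\subset[0,1]$, and $F_n(s)-s\ge t+d-s$ on that interval, so $D_n\ge d^2/2$. The other sign is symmetric. For the second, $F_n$ is constant on each of at most $n+1$ intervals, whose lengths $\ell_j$ sum to one. Hence $D_n\ge\sum\ell_j^2/4\ge1/\{4(n+1)\}$. □

REMARKS. (1) Corollary 4.2 contains Cox's Theorems 4.4 and 5.1. Theorem 4.1 also shows that the term $O_p(\lambda)$ is absent when $J(\theta)=0$.

(2) Theorem 4.1 applies to Huber's loss with corners at $\pm K$, provided $E\psi(\varepsilon)=0$ and $P(|\varepsilon|<K)>0$. This loss is not smooth enough for Cox's theorem.

(3) Let $\rho(x)=x^2$, and let the errors be merely uncorrelated, with mean zero and common finite variance. Under Assumption 1, (3.1) shows that the left side of (4.1) is at least $\|u\|^2$ for all large $n$, whatever the errors. Thus $\|u\|\le X$, and $E\,d_n^2(\hat\theta,\theta)=O(\lambda J(\theta)+1/(nh))$. This is the linear result, Cox's Theorem 4.3.

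**5. Approximation by a linear spline.** Cox's Theorem 3.1 compares $\hat\theta$ with a least squares spline fitted to unobservable pseudo data. We derive it here for splines whose knots satisfy Assumption 1. Convexity is not needed.

ASSUMPTION 3. We have $\psi\in C^2$, $|\psi''|\le M$, $E\psi(\varepsilon)=0$, $0<\sigma^2=E\psi(\varepsilon)^2<\infty$, $a=E\psi'(\varepsilon)>0$, and $\operatorname{Var}\psi'(\varepsilon)<\infty$.

Put $\tilde z_i=\theta(t_i)+\psi(\varepsilon_i)/a$, and let $\tilde\theta$ minimize $(a/2n)\sum\{\tilde z_i-\xi(t_i)\}^2+\lambda J(\xi)$ over $H$. Define

$$Q(u,v)=\frac an\sum_iu_iv_i+2\lambda J(u,v).$$

By (3.1) there is an $\alpha>0$ with $2\alpha\|u\|^2\le Q(u,u)\le C\|u\|^2$ for all large $n$. Let $g_i\in H$ satisfy $Q(g_i,v)=v(t_i)$ for all $v\in H$. Then $2\alpha\|g_i\|^2\le g_i(t_i)$, so (2.4) gives $\|g_i\|^2\le C/h$. Finally put

$$\delta_n^2=\lambda+\frac1{nh},\qquad V_n=E\,d_n^2(\tilde\theta,\theta).$$

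Then $\delta_n^2=o(h)$ by Assumption 1, and $V_n=O(\delta_n^2)$ by Remark (3) of Section 4.

THEOREM 5.1. *Let $\theta\in H$, and let Assumptions 1 and 3 hold.*

(a) *With probability tending to one, (2.1) has a solution, which may be chosen so that $\|\hat\theta-\theta\|=O_p(\delta_n)$.*

(b) *Let $N=N_n$ be nonrandom seminorms on the span of the $g_i$, given by bilinear forms, and put $B_n=\max_iN(g_i)^2$. Any solutions obeying the bound in* (a) *satisfy*

$$N(\hat\theta-\tilde\theta)=O_p(B_n^{1/2}V_n).$$

*In particular, $d_n^2(\hat\theta,\tilde\theta)=o_p(V_n)$.*

PROOF. Put $\eta_i=\psi'(\varepsilon_i)-a$. For $u\in H$, Taylor's formula gives

$$\psi(\varepsilon_i-u_i)=\psi(\varepsilon_i)-(a+\eta_i)u_i+R_i,\qquad|R_i|\le Mu_i^2/2. \tag{5.1}$$

(a) With $X$ as in Section 4, the derivative of (1.2) at $\theta+u$ in the direction $u$ is at least

$$Q(u,u)+\frac1n\sum_i(\eta_iu_i-R_i)u_i-X\|u\|\ \ge\ \{2\alpha-\gamma_n-Ch^{-1/2}\|u\|\}\|u\|^2-X\|u\|.$$

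Here we used Lemma 3.1 with $w_i=\eta_i$, together with (2.3) and (3.1). Let $s=X/\alpha+\delta_n$, which is $O_p(\delta_n)=o_p(h^{1/2})$. With probability tending to one, the derivative is positive on the whole sphere $\|u\|=s$. The functional (1.2) is weakly lower semicontinuous, so it attains its minimum over the ball $\|\xi-\theta\|\le s$. That minimum must then be interior, and so solves (2.1).

(b) Let $u=\hat\theta-\theta$, and let $\bar\theta=an^{-1}\sum\theta(t_i)g_i$, which is nonrandom. The variational equations for $\tilde\theta$ and $\hat\theta$, with (5.1), give

$$\tilde\theta=\bar\theta+\frac1n\sum_i\psi(\varepsilon_i)g_i,\qquad\hat\theta-\tilde\theta=\frac1n\sum_iR_ig_i-Tu,\qquad\text{where }\ Tv=\frac1n\sum_i\eta_iv_ig_i.$$

For nonrandom $v$ we have $E\,N(Tv)^2\le CB_n|v|_n^2/n$. If $(e_j)$ is an orthonormal basis of $H$, then $\sum_je_j(t_i)^2=\|k_i\|^2\le\kappa/h$. Hence $E\sum_jN(Te_j)^2\le CB_n/(nh)$, and this sum bounds $N(Tv)^2$ for all $\|v\|\le1$ at once.

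Split $u=b+y$, with $b=\bar\theta-\theta$ and $y=\hat\theta-\bar\theta$. Apply the first of these bounds to $b$ and the second to $y$. Since $|u|_n\le|b|_n+2\|y\|$ for large $n$, we get

$$N(\hat\theta-\tilde\theta)\le B_n^{1/2}\{O_p((nh)^{-1/2})+M|u|_n\}(|b|_n+\|y\|). \tag{5.2}$$

First take $N=\|\cdot\|$. Then $B_n\le C/h$ and the expression in braces is $O_p(\delta_n)$, so $\|\hat\theta-\tilde\theta\|\le o_p(1)(|b|_n+\|y\|)$. Also $E\|\tilde\theta-\bar\theta\|^2\le C/(nh)$. With $\tau^2=|b|_n^2+1/(nh)$, the triangle inequality now gives $\|y\|=O_p(\tau)$, and hence $|u|_n=O_p(\tau)$. Returning to (5.2) with a general $N$, we find $N(\hat\theta-\tilde\theta)=O_p(B_n^{1/2}\tau^2)$.

It remains to show that $\tau^2=O(V_n)$. Since $V_n=|b|_n^2+\sigma^2n^{-2}\sum|g_i|_n^2$, it suffices to prove $|g_i|_n^2\ge1/(Ch)$ for every $i$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$, and let $v(t)=\sum_{k\in\mathbb Z}\varphi((t-t_i-k)/h)$. Then $v\in H$, $v(t_i)=1$ and $Q(v,v)\le Ch$. Therefore

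$$1=Q(g_i,v)^2\le Q(g_i,g_i)\,Q(v,v)\le Ch\,g_i(t_i).$$

On the other hand, (2.3) gives $g_i(t_i)^2\le Ch^{-3/2}\|g_i\|_2$. Thus $\|g_i\|_2^2\ge1/(Ch)$, and (3.1) transfers this bound to $|g_i|_n^2$.

For the last assertion take $N=|\cdot|_n$, for which $B_nV_n=O(\delta_n^2/h)\to0$. □

REMARKS. (1) Suppose $N$ is also defined at $\theta$, and that $|\cdot|_n^2\le A_nN^2$ on the span of $\theta$ and the $g_i$. Put $C_n=E\,N(\tilde\theta-\theta)^2$. Then $V_n\le A_nC_n$, so $N(\hat\theta-\tilde\theta)^2=o_p(C_n)$ whenever $A_n^2B_nC_n\to0$. This is the form in which Cox states the result.

(2) Cox's statement has no condition on the knots and is set in a general reproducing kernel space. His estimate (3.12), however, is derived for one function at a time and then used on a whole ball. In that generality some further restriction is necessary.

For an example, take the kernel $1+\mathbf 1\{s=t\}$, with the squared norm of its space as penalty. Let $\theta=0$, let $\varepsilon=\pm1$ with equal probabilities, and put $\psi(x)=x-\pi^{-1}\cos(\pi x/2)$ and $2n\lambda=\beta=n^{1/3}$. The linear smoother has eigenvalue $(n+1)/(n+1+\beta)$ on constants and $1/(1+\beta)$ on their complement. For $N=|\cdot|_n$ we thus have $A_n=1$, $B_n\sim\beta$ and $C_n\sim\beta^{-2}$, so Cox's assumptions hold. Moreover $\tilde\theta(t_i)=\varepsilon_i/\beta+O_p(n^{-1/2})$ uniformly in $i$.

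Suppose $d_n(\hat\theta,\tilde\theta)=o_p(1/\beta)$, and let $\bar\psi=n^{-1}\sum\psi(\varepsilon_i-\hat\theta(t_i))$. Since $\psi(\varepsilon)=\varepsilon$ and $\psi'(\varepsilon)=1+\varepsilon/2$, we get $\bar\psi=-1/(2\beta)+o_p(1/\beta)$. But averaging the variational equation over the knots gives $(n+1)\bar\psi=\beta n^{-1}\sum\hat\theta(t_i)=O_p(1)$, a contradiction.

**6. Estimates of derivatives.** Theorem 4.1 controls the norm $\|\cdot\|$, so (2.2) gives the following at once.

COROLLARY 6.1. *Under the hypotheses of Theorem 4.1, for $0\le p\le m$,*

$$\|\hat\theta^{(p)}-\theta^{(p)}\|_2^2=O_p(\lambda^{(m-p)/m})+O_p(n^{-1}\lambda^{-(2p+1)/2m}).$$

REMARK. The choice $\lambda=n^{-2m/(2m+1)}$ satisfies Assumption 1 whenever $\Delta_n=o(n^{-1/(2m+1)})$, and yields the rate $n^{-2(m-p)/(2m+1)}$. For $\theta$ with $m$ derivatives, the corollary is the bound in Cox's Theorem 6.3, and it holds in the natural case as well. That theorem also covers other smoothness classes, which are not treated here.
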